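# Sharp Threshold for Nonnegative Matrix Factorization of Kronecker Powers based on Gamma Divergence with 0 < γ ≤ 1

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inner dimension needed to approximate the $N$-th Kronecker power of a nonnegative matrix by nonnegative matrix factorization is determined in this paper, to exponential order, for γ-divergence with $0<\gamma\le1$. This range includes the relative Frobenius error. The optimal divergence decays exponentially in $N$ if the growth rate of the inner dimension is above a threshold, and grows linearly if it is below. The threshold is a finite-dimensional minimum over exact factorizations of the matrix itself. In the Frobenius case, it is strictly larger than the threshold for the singular value decomposition unless the matrix is a direct sum of rank-one blocks. The formula fails for every $\gamma>1$.

## 1. Introduction

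Nonnegative matrix factorization (NMF) [1] approximates a matrix $X\in\mathbb R_+^{m\times n}$ by a product $WH$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. The smallest attainable error depends on the inner dimension $r$ and on the error function. In contrast to the singular value decomposition (SVD), little is known about it in explicit form.

Seki and Takahashi [2] studied three error functions from the list of Yang and Oja [3], namely Kullback-Leibler, γ- and Rényi divergences. They observed that these functions ignore the scale of $WH$, and obtained globally convergent update rules by adding a penalty term (see also [4]). The same three functions have another property in common: for normalized data, they are additive over Kronecker products. Thus a factorization of $X$ with inner dimension $r$ gives a factorization of the $N$-th Kronecker power with inner dimension $r^N$ and $N$ times the error. It is natural to ask how many components the Kronecker power really needs.

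For Kullback-Leibler divergence and for Rényi divergences of order less than one, this question leads to the common information of Wyner [5, 6, 7]. However, those results do not apply to γ-divergence. To the best of our knowledge, the answer has not been known even for $\gamma=1$, which is equivalent to the Frobenius error.

In this paper, we answer the question for every nonzero $X\ge0$ and every $\gamma\in(0,1]$, and show that our formula fails for $\gamma>1$. We also find all matrices for which NMF and SVD have the same threshold in the Frobenius case. The key idea is to weight the terms of a factorization by the γ-th power of the data. The weighted terms form a probability distribution whose structure survives a suitable conditioning. This allows us to turn an approximate factorization of a large Kronecker power into a nearly exact factorization of $X$.

## 2. NMF of Kronecker Powers

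Let $X\in\mathbb R_+^{m\times n}$ be nonzero, let $\gamma>0$, and put $p=1+\gamma$. Throughout this paper, powers of matrices and the norm $\|\cdot\|_p$ are taken entrywise, and $X_N$ denotes the $N$-th Kronecker power of $X$. The γ-divergence [8] between $X$ and a nonzero $Y\ge0$, in the normalization of [2], is

$$D_\gamma(X,Y)=-\frac1\gamma\ln\frac{\sum_{ij}X_{ij}Y_{ij}^\gamma}{\|X\|_p\|Y\|_p^\gamma}.\tag{1}$$

It is invariant under scaling of either argument, so we assume $\|X\|_p=1$ unless stated otherwise. Let $E_\gamma(X,r)$ be the infimum of $D_\gamma(X,WH)$ over nonnegative $W$ and $H$ with inner dimension $r$ and $WH\neq0$.

For $\gamma=1$, the fraction in (1) is the cosine of the angle between $X$ and $Y$. Hence

$$\inf_{W,H\ge0}\frac{\|X-WH\|_F^2}{\|X\|_F^2}=1-e^{-2E_1(X,r)}.\tag{2}$$

The penalty term $\frac C2(\sum_{ij}X_{ij}-\sum_{ij}(WH)_{ij})^2$ of [2] can be made zero by scaling $W$. Therefore $E_\gamma(X,r)$ is also the infimum of the penalized error function for every $C>0$. In particular, lower bounds on $E_\gamma$ apply to every iterate of the γ-divergence update rule in [2].

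We call $R^*$ the *threshold* of $X$ if the following two statements hold.

1. For every $R>R^*$ there is $c>0$ such that $E_\gamma(X_N,r)\le e^{-cN}$ for all large $N$ and all $r\ge e^{NR}$.
2. For every $R<R^*$ there is $c>0$ such that $E_\gamma(X_N,r)\ge cN$ for all $N\ge1$ and all $r\le e^{NR}$.

Entropy, mutual information and relative entropy are denoted by $\mathcal H$, $\mathcal I$ and $\mathrm{KL}$, respectively. All logarithms are natural.

## 3. Known Thresholds

Suppose for the moment that the entries of $X$ sum to one. An exact factorization $X=WH$ then defines random variables $(U,V,K)$ with distribution $W_{ik}H_{kj}$. Wyner's common information [5] is the minimum of $\mathcal I(U,V;K)$ over all exact factorizations, and $mn$ terms suffice to attain it.

Braun *et al.* [6] proved that this quantity is the growth rate of the inner dimension needed to approximate $X_N$ in the entrywise $\ell_1$ norm. Yu and Tan [7] obtained the same rate for Rényi divergences of order between zero and one. Other orders are treated in [9, 10], and exact factorizations of $X_N$ in [11].

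Up to a constant factor, (1) is a Rényi divergence between the normalizations of $X^p$ and $(WH)^p$. However, $(WH)^p$ need not have a factorization with inner dimension $r$, so the lower bounds above cannot be used. We will see in Section 6 that the threshold is in general not the common information of $X^p$.

If the factors may have arbitrary signs, the Frobenius case is classical. Let $\|X\|_F=1$, and let $\sigma_1,\sigma_2,\dots$ be the positive singular values of $X$. The squared singular values of $X_N$ form the $N$-fold product of the distribution $(\sigma_l^2)$. By the Eckart-Young theorem and the law of large numbers, the growth rate of the required rank is

$$S(X)=-\sum_l\sigma_l^2\ln\sigma_l^2,$$

which is known as the entropy of entanglement [12].

## 4. New Formula based on γ-Divergence

For random variables $(U,V,K)$ with distribution $P$, define

$$G(U,V|K)=\mathcal H(U,V|K)-\frac1\gamma\,\mathcal I(U;V|K),$$

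$$\Phi(P)=\mathcal H(U,V)-G(U,V|K)=\mathcal I(U,V;K)+\frac1\gamma\,\mathcal I(U;V|K).$$

Since $\|X\|_p=1$, every exact nonnegative factorization $X=WH$ gives a probability distribution

$$P(i,j,k)=X_{ij}^\gamma W_{ik}H_{kj}.\tag{3}$$

Our candidate for the threshold is

$$R_\gamma(X)=\min\{\Phi(P): X=WH,\ W\ge0,\ H\ge0\},\tag{4}$$

where the inner dimension is arbitrary. The next lemma shows that (4) is a finite-dimensional problem.

**Lemma 1** Let $A$, $W$ and $H$ be nonnegative matrices such that $P(i,j,k)=A_{ij}W_{ik}H_{kj}$ is a probability distribution. Then $W$ and $H$ can be replaced by nonnegative matrices with inner dimension $mn$, without changing $WH$ and without increasing $\Phi(P)$.

*Proof* Discard the zero rank-one terms, and multiply the $k$-th remaining term by $\lambda_k\ge0$. The vectors $\lambda$ that leave $WH$ unchanged form a compact polytope defined by $mn$ equations. On this polytope $\mathcal H(U,V)$ is constant. Moreover, $G(U,V|K)$ is linear in $\lambda$, because scaling a term does not change the conditional distribution of $(U,V)$ given that term. Hence $\Phi$ is minimized at a vertex, which has at most $mn$ nonzero coordinates. We add zero terms if necessary. □

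We may also scale the rows of $H$ to have unit sum, and then $W_{ik}\le\sum_j(WH)_{ij}$. Since $\Phi$ is continuous, the minimum in (4) is attained.

As an example, let $X$ be proportional to a binary matrix with $q$ ones whose largest all-one submatrices have $q_0$ entries. Each term of an exact factorization is supported on an all-one submatrix, so $\mathcal I(U;V|K)=0$ and

$$R_\gamma(X)\ge\ln(q/q_0).$$

Equality holds if the largest all-one submatrices cover every one equally often. For the $m\times m$ identity matrix we obtain $R_\gamma=\ln m$. For its binary complement with $m\ge2$ we obtain

$$R_\gamma=\ln\frac{m(m-1)}{\lfloor m^2/4\rfloor}<\ln4,$$

although this matrix has rank $m$.

Formula (4) extends that of Wyner in the following sense.

**Proposition 1** As $\gamma\to0+$, $R_\gamma(X)$ tends to the common information of $X/\sum_{ij}X_{ij}$.

*Proof* Let $e^\Lambda$ be the ratio of the largest entry of $X$ to the smallest positive entry. For any exact factorization, the distribution (3) is within a factor $e^{\gamma\Lambda}$ of the distribution used in Section 3. The same is true conditionally on $K$, and the latter conditional distribution is a product. Bounding relative entropy by the $\chi^2$-divergence gives $\mathcal I(U;V|K)\le(e^{\gamma\Lambda}-1)^2=O(\gamma^2)$. Thus $\Phi$ converges to Wyner's objective function, uniformly over exact factorizations with $mn$ terms. □

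The following lemma is our main tool. The conditioning in its proof is the one used by Csiszár and Körner [13] and in direct sum arguments for communication protocols [14]. Distributions with this product structure also appear as the pseudotranscripts of [15].

**Lemma 2** Let $0<\gamma\le1$ and $A\in\mathbb R_+^{m\times n}$. Suppose that $(U^N,V^N,L)$ has a distribution of the form

$$P(x,y,l)=u_l(x)\,v_l(y)\prod_{t=1}^NA_{x_ty_t},\qquad u_l,v_l\ge0,$$

where $x\in\{1,\dots,m\}^N$ and $y\in\{1,\dots,n\}^N$. Then there are nonnegative $W$, $H$ and random variables $(U,V,K)$ with distribution $\bar P(i,j,k)=A_{ij}W_{ik}H_{kj}$ such that the distribution of $(U,V)$ is the average of those of $(U_t,V_t)$ and

$$G(U^N,V^N|L)\le N\,G(U,V|K).$$

*Proof* Put $K_t=(L,U^{<t},V^{>t})$. The probability that $(U_t,V_t)=(i,j)$ and $K_t=(l,x^{<t},y^{>t})$ is

$$A_{ij}\Big[\sum_{x^{>t}}u_l(x^{<t},i,x^{>t})\prod_{s>t}A_{x_sy_s}\Big]\Big[\sum_{y^{<t}}v_l(y^{<t},j,y^{>t})\prod_{s<t}A_{x_sy_s}\Big].$$

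The first bracket does not depend on $j$, and the second does not depend on $i$. Let $T$ be independent of $(U^N,V^N,L)$ and uniform on $\{1,\dots,N\}$. Then $U=U_T$, $V=V_T$ and $K=(T,K_T)$ have a distribution of the required form.

When $(l,x^{<t},y^{\ge t})$ is fixed, $P$ is a function of $x^{\ge t}$ times a function of $y^{<t}$. Hence $U_t$ and $V^{<t}$ are conditionally independent given $(V_t,K_t)$. By the chain rule,

$$\sum_t\mathcal H(U_t|V_t,K_t)=\sum_t\mathcal H(U_t|U^{<t},V^N,L)=\mathcal H(U^N|V^N,L).\tag{5}$$

Exchanging $U$ and $V$ and reversing the order of the coordinates gives

$$\sum_t\mathcal H(V_t|U_t,K_t)=\mathcal H(V^N|U^N,L).\tag{6}$$

We also have $\sum_t\mathcal H(U_t|K_t)\le\sum_t\mathcal H(U_t|U^{<t},L)=\mathcal H(U^N|L)$. Subtracting (5), we obtain

$$\sum_t\mathcal I(U_t;V_t|K_t)\le\mathcal I(U^N;V^N|L).\tag{7}$$

Finally, for any three random variables,

$$G(U,V|K)=\mathcal H(U|V,K)+\mathcal H(V|U,K)-\Big(\frac1\gamma-1\Big)\mathcal I(U;V|K).$$

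Since $1/\gamma-1\ge0$, the assertion follows from (5)–(7). □

## 5. Sharpness of New Formula

We now prove that (4) is the threshold. Let us first rewrite $\Phi$. Consider an exact factorization without zero terms, and write $P(i,k)$, $P(j,k)$ and $P(k)$ for the marginals of (3). Since $X_{ij}\ge W_{ik}H_{kj}$, we have $P(i,k)>0$ exactly when $W_{ik}>0$, and similarly for $H_{kj}$. For these indices, define

$$a(i,k)=\frac{W_{ik}^p\,P(k)^{1-\gamma}}{P(i,k)},\qquad b(j,k)=\frac{H_{kj}^p}{P(j,k)}.$$

Substituting (3) into the two mutual informations in $\Phi$, we obtain

$$\gamma\,\Phi(P)=\mathbb E\ln a(U,K)+\mathbb E\ln b(V,K).\tag{8}$$

**Theorem 1** For every nonzero nonnegative matrix $X$ and every $\gamma\in(0,1]$, the threshold exists and equals $R_\gamma(X)$.

*Proof* We prove the two statements in Section 2 in order.

*Statement 1.* We use truncation and random sampling, in the spirit of [5]. Take a factorization attaining (4), and let $\bar a$ and $\bar b$ be the two expectations in (8). Choose $\delta>0$ such that $\bar a+\bar b+2\delta<\gamma R$. For sequences $x,y,\kappa$ of length $N$, extend $W$, $H$, $P$, $a$ and $b$ by taking products over the coordinates.

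Let $u_\kappa(x)=W_{x\kappa}$ if $W_{x\kappa}>0$ and $a(x,\kappa)\le e^{N(\bar a+\delta)}$, and let $u_\kappa(x)=0$ otherwise. Define $v_\kappa(y)$ from $H_{\kappa y}$, $b$ and $\bar b$ in the same way. Then

$$\|u_\kappa\|_p^p\le P(\kappa)^\gamma e^{N(\bar a+\delta)},\qquad\|v_\kappa\|_p^p\le P(\kappa)\,e^{N(\bar b+\delta)}.\tag{9}$$

Draw $\kappa_1,\dots,\kappa_r$ independently with distribution $P(\kappa)$, and put

$$Y=\frac1r\sum_{l=1}^r\frac{u_{\kappa_l}v_{\kappa_l}^T}{P(\kappa_l)}.$$

This matrix has an NMF with inner dimension $r$. Its mean $\bar Y=\sum_\kappa u_\kappa v_\kappa^T$ satisfies $0\le\bar Y\le X_N$, and hence

$$\|X_N-\bar Y\|_p^p\le\sum_{xy}(X_N)_{xy}^\gamma\,(X_N-\bar Y)_{xy}.$$

The right-hand side is the probability, under $P(x,y,\kappa)$, that $a(x,\kappa)$ or $b(y,\kappa)$ exceeds its bound. It is exponentially small by Hoeffding's inequality.

The inequality of von Bahr and Esseen [16] states that $\mathbb E|\sum_l\xi_l|^p\le2\sum_l\mathbb E|\xi_l|^p$ for independent centered random variables and $1\le p\le2$. We apply it to every entry of $Y-\bar Y$. Using $\mathbb E|\xi-\mathbb E\xi|^p\le2^p\,\mathbb E|\xi|^p$ and (9), we get

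$$\mathbb E\|Y-\bar Y\|_p^p\le8\,r^{-\gamma}e^{N(\bar a+\bar b+2\delta)}.$$

This is also exponentially small for $r\ge e^{NR}$. Thus $\theta=\|Y-X_N\|_p$ is exponentially small for some realization of $Y$.

Since $|s^\gamma-t^\gamma|\le|s-t|^\gamma$ for $s,t\ge0$, Hölder's inequality gives $\sum_{xy}(X_N)_{xy}Y_{xy}^\gamma\ge1-\theta^\gamma$. Therefore

$$D_\gamma(X_N,Y)\le\ln(1+\theta)-\frac1\gamma\ln(1-\theta^\gamma),$$

which proves Statement 1.

*Statement 2.* Suppose that it fails for some $R<R_\gamma(X)$. Then, for every $\delta\in(0,1)$, there are $N$, $r\le e^{NR}$ and $Y=\sum_{l=1}^ru_lv_l^T$ with $u_l,v_l\ge0$ such that

$$\|Y\|_p=1,\qquad D:=D_\gamma(X_N,Y)\le\delta^pN.$$

We will construct an exact factorization of $X$ with $\Phi\le R$.

Let $n_0$ be the number of zero entries of $X$. Let $\tilde X$ be obtained by replacing these entries by $\delta$ and dividing the whole matrix by $\omega=(1+n_0\delta^p)^{1/p}$. Put $A=\tilde X^\gamma$ and $Q=\tilde X^p$, so that $Q$ is a positive probability distribution. Write $A_N$ and $Q_N$ for their Kronecker powers, and define

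$$Z=\sum_{xy}(A_N)_{xy}Y_{xy},\qquad P(x,y,l)=\frac1Z(A_N)_{xy}\,u_l(x)\,v_l(y).$$

Since $\gamma^2+p(1-\gamma)=1$, Hölder's inequality gives

$$e^{-\gamma D}=\sum_{xy}(X_N)_{xy}Y_{xy}^\gamma\le\Big(\sum_{xy}(X_N)_{xy}^\gamma Y_{xy}\Big)^\gamma\le(\omega^{\gamma N}Z)^\gamma.$$

It follows that

$$-\frac p\gamma\ln Z\le N\eta,\qquad\eta:=\Big(n_0+\frac p\gamma\Big)\delta^p.\tag{10}$$

Apply Lemma 2 to $P$, and let $W$, $H$, $\bar P$ and $(U,V,K)$ be its output.

We first show that $WH\to X$ as $\delta\to0$. The marginal $P(x,y)$ equals $(Q_N)_{xy}^{\gamma/p}Y_{xy}/Z$, and $Y^p$ is a probability distribution. Hence

$$\frac\gamma p\,\mathrm{KL}(P_{U^NV^N}\|Q_N)+\frac1p\,\mathrm{KL}(P_{U^NV^N}\|Y^p)=-\ln Z.$$

By (10), the first relative entropy is at most $N\eta$. Since $Q_N$ is a product distribution and relative entropy is convex, $\mathrm{KL}(\bar P_{UV}\|Q)\le\eta$. Relative entropy dominates the sum of squared differences of square roots, so

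$$\Big|\sqrt{A_{ij}(WH)_{ij}}-\sqrt{Q_{ij}}\Big|\le\sqrt\eta\qquad\text{for all }i,j.$$

If $X_{ij}>0$, this gives $(WH)_{ij}\to X_{ij}$. If $X_{ij}=0$, it gives

$$(WH)_{ij}\le(\omega/\delta)^\gamma(\delta^{p/2}+\sqrt\eta)^2=O(\delta).$$

We next bound $\Phi(\bar P)$. Nonnegativity of the factors and $p\ge1$ imply

$$\sum_{l,x,y}u_l(x)^pv_l(y)^p\le\|Y\|_p^p=1.$$

Applying Gibbs' inequality to the distribution $P(l)P(x|l)P(y|l)$, we obtain

$$p\,\mathbb E\ln\big(u_L(U^N)v_L(V^N)\big)\le-\mathcal H(L)-\mathcal H(U^N|L)-\mathcal H(V^N|L).\tag{11}$$

The expectation may be taken under $P$, because it depends only on the marginals of $(U^N,L)$ and $(V^N,L)$. By the definition of $P$ and the identity $A^p=Q^\gamma$, the left-hand side of (11) equals

$$p\ln Z-p\,\mathcal H(U^N,V^N,L)-\gamma N\sum_{ij}\bar P(i,j)\ln Q_{ij}.$$

The last term, including its sign, is at least $\gamma N\mathcal H(U,V)$. Rearranging (11), and then using (10) and Lemma 2, we get

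$$\mathcal H(L)\ge\frac p\gamma\ln Z+N\mathcal H(U,V)-G(U^N,V^N|L)\ge N\big(\Phi(\bar P)-\eta\big).$$

Since $\mathcal H(L)\le\ln r\le NR$, we have $\Phi(\bar P)\le R+\eta$.

By Lemma 1, we may assume that $W$ and $H$ have inner dimension $mn$ and that the rows of $H$ have unit sum. They remain bounded as $\delta\to0$, and $A\to X^\gamma$. A convergent subsequence therefore yields an exact factorization of $X$ with $\Phi\le R<R_\gamma(X)$, which is a contradiction. □

The restriction on γ in Theorem 1 cannot be relaxed upward. Recall that the identity matrix has $R_\gamma=\ln m$.

**Theorem 2** Let $\gamma>1$ and $m\ge2$. The threshold of the $m\times m$ identity matrix is $\frac2{1+\gamma}\ln m$, which is strictly less than the value given by (4).

*Proof* Put $M=m^N$, and let $I$ be the $M\times M$ identity matrix.

Suppose that $R>\frac2p\ln m$, and put $r=\lceil e^{NR}\rceil$. Let $\xi_1,\dots,\xi_r\in\{0,1\}^M$ have independent entries with mean $r^{-1/2}$, and put $Y=r^{-1/2}\sum_l\xi_l\xi_l^T$. The entries of $\sqrt r\,Y$ are binomial, with mean $\sqrt r$ on the diagonal and mean one elsewhere. By Rosenthal's inequality [17], a binomial variable with mean $\mu\ge1$ has $p$-th central absolute moment $O(\mu^{p/2})$. Hence

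$$\frac{\mathbb E\|Y-I\|_p^p}{\|I\|_p^p}=O\big(r^{-p/4}+Mr^{-p/2}\big).$$

Thus $\theta=\|Y-I\|_p/\|I\|_p$ is exponentially small for some realization. We have $\|Y\|_p\le(1+\theta)M^{1/p}$, and Jensen's inequality gives $\frac1M\sum_xY_{xx}^\gamma\ge(1-\theta)^\gamma$. Therefore $D_\gamma(I,Y)\le\ln\frac{1+\theta}{1-\theta}$, which proves Statement 1.

For Statement 2, we use the standard trace bound on the rank. Let $Y\ge0$ have rank at most $r$ and satisfy $\|Y\|_p^p=M$. Then

$$\operatorname{tr}Y\le\sqrt r\,\|Y\|_F\le\sqrt r\,M^{1-1/p}.$$

By Hölder's inequality,

$$e^{-\gamma D_\gamma(I,Y)}=\frac1M\sum_xY_{xx}^\gamma\le\Big(\frac{\operatorname{tr}Y}M\Big)^{1/\gamma}\Big(\frac1M\sum_xY_{xx}^p\Big)^{1-1/\gamma}\le\big(\sqrt r\,M^{-1/p}\big)^{1/\gamma}.$$

Hence $D_\gamma(I,Y)\ge\frac N{2\gamma^2}\big(\frac2p\ln m-R\big)$ whenever $r\le e^{NR}$. □

## 6. Comparison with Singular Value Decomposition

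In this section, we set $\gamma=1$. By (2) and Theorem 1, the relative Frobenius error of the best NMF of $X_N$ tends to zero above the rate $R_1(X)$ and to one below it. We now show that nonnegativity of the factors costs an exponential factor in the inner dimension, apart from one evident class of matrices.

**Theorem 3** For every nonzero nonnegative matrix $X$, we have $R_1(X)\ge S(X)$. Equality holds if and only if $X$ becomes a direct sum of rank-one blocks after its zero rows and columns are deleted and the remaining ones are permuted.

*Proof* We follow the method of analytic interpolation due to Stein [18]. Take a factorization attaining (4). Write the SVD as $X=\sum_\sigma\sigma\Pi_\sigma$, where $\sigma$ ranges over the distinct positive singular values and the $\Pi_\sigma$ are partial isometries. For complex $z$, define

$$\Gamma(z)_{ij}=\sum_{k:\,W_{ik}H_{kj}>0}W_{ik}H_{kj}\big(a(i,k)\,b(j,k)\big)^{-z},\qquad B(z)=\sum_\sigma\sigma^{1-2z}\Pi_\sigma,$$

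and put $F(z)=\sum_{ij}\Gamma(z)_{ij}B(z)_{ij}$.

If $\operatorname{Re}z=0$, then $|\Gamma(z)_{ij}|\le X_{ij}$ and $\|B(z)\|_F=1$, so $|F(z)|\le1$. If $\operatorname{Re}z=1/2$, then $\Gamma(z)=\sum_kf_kg_k^T$ with $|f_k(i)|^2=P(i,k)$ and $|g_k(j)|^2=P(j,k)$, while $B(z)$ has spectral norm one. Hence $|F(z)|\le\sum_kP(k)=1$. Since $F$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1/2$, we have $|F|\le1$ on the whole strip.

Now $F(0)=1$, and (8) gives

$$F'(0)=S(X)-R_1(X).$$

As $F$ is real on the real axis, this derivative cannot be positive. This proves the inequality.

Suppose that equality holds. If $F$ were not constant, then $F(z)=1+\beta z^d+O(z^{d+1})$ with $\beta\ne0$ and $d\ge2$. Along some ray in the open right half-plane we would have $\operatorname{Re}(\beta z^d)>0$, and hence $|F(z)|>1$ near the origin. Thus $F\equiv1$.

For $z=\mathrm it$ with real $t$, equality in the Cauchy-Schwarz inequality now gives

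$$\Gamma(\mathrm it)=\overline{B(\mathrm it)}=\sum_\sigma\sigma^{1+2\mathrm it}\Pi_\sigma.$$

We compare the coefficients of these exponential sums in $t$. The $(i,j)$ entry of $\sigma\Pi_\sigma$ is the sum of those $W_{ik}H_{kj}$ for which $a(i,k)b(j,k)=\sigma^{-2}$. In particular, every $\Pi_\sigma$ is entrywise nonnegative.

For $\sigma\ne\sigma'$ we have $\Pi_\sigma\Pi_{\sigma'}^T=0$ and $\Pi_\sigma^T\Pi_{\sigma'}=0$, so these two matrices occupy disjoint columns and disjoint rows. Split each $\Pi_\sigma$ into blocks according to the connected components of the bipartite graph of its support. The largest singular value of each block is simple by the Perron-Frobenius theorem. Each block is also a partial isometry, so it has rank one.

Conversely, if $X$ is a direct sum of rank-one blocks, we use these blocks as the terms of the factorization. Then $K$ is a function of $(U,V)$ and $\mathcal I(U;V|K)=0$, so $\Phi=\mathcal H(K)=S(X)$. □

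We finally solve (4) for a family of positive matrices. For $|s|\le1$ and $|t|<1$, put

$$\varphi(s,t)=\frac12\sum_{x=\pm1}(1+sx)(1+tx)\ln\frac{1+sx}{1+tx},$$

with $0\ln0=0$.

**Theorem 4** Let $0<\tau<1$, and let $X$ be proportional to $\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix}$. Then

$$R_1(X)=\ln(1+\tau^2)+\frac{2\,\varphi(\tau^{1/2},\tau^{3/2})}{1+\tau^2}.$$

*Proof* Index the rows and columns by $x,y=\pm1$. The terms of any exact factorization can be written as

$$\frac{\lambda_k(1+\alpha_kx)(1+\beta_ky)}{2\sqrt{1+\tau^2}},\qquad\lambda_k>0,\quad|\alpha_k|,|\beta_k|\le1.$$

Exactness implies $\sum_k\lambda_k=1$ and $\sum_k\lambda_k\alpha_k\beta_k=\tau$. Formula (8) becomes

$$\Phi=\ln(1+\tau^2)+\frac1{1+\tau^2}\sum_k\lambda_k\,\psi(\alpha_k,\beta_k),$$

where $\psi(\alpha,\beta)=\varphi(\alpha,\tau\beta)+\varphi(\beta,\tau\alpha)$.

Expand $\psi$ in a power series. Only even degrees occur, and the series converges absolutely for $|\alpha|,|\beta|\le1$. The part of degree two is $\frac12(1-\tau^2)(\alpha^2+\beta^2)$. The part of degree $d\ge4$ is

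$$\frac{1-\tau^d}{d(d-1)}(\alpha^d+\beta^d)-\frac{\tau(1-\tau^{d-2})}{(d-1)(d-2)}\,\alpha\beta\,(\alpha^{d-2}+\beta^{d-2}).\tag{12}$$

The difference of the two fractions in (12) is

$$e_d=\int_\tau^1s^{d-3}(1-s)(s-\tau)\,ds>0.$$

We also have

$$\alpha^d+\beta^d\ge|\alpha\beta|(\alpha^{d-2}+\beta^{d-2})\ge2|\alpha\beta|^{d/2}.$$

Hence (12) is at least $2e_d|\alpha\beta|^{d/2}$. Similarly, the part of degree two is at least $(1-\tau^2)|\alpha\beta|$. Thus $\psi(\alpha,\beta)$ is bounded below by a convex increasing function of $|\alpha\beta|$, with equality when $\alpha=\beta$.

Since $\sum_k\lambda_k|\alpha_k\beta_k|\ge\tau$, Jensen's inequality gives $\sum_k\lambda_k\psi(\alpha_k,\beta_k)\ge\psi(\sqrt\tau,\sqrt\tau)$. Equality is attained by the exact factorization with two terms given by $\lambda_k=1/2$ and $\alpha_k=\beta_k=\pm\sqrt\tau$. □

As $\tau\to0$, Theorem 4 gives $R_1(X)=\tau+O(\tau^2)$, whereas $S(X)\sim2\tau^2\ln(1/\tau)$. The ratio of the two thresholds is therefore unbounded even for positive $2\times2$ matrices. By Wyner's formula for binary symmetric sources [5], the common information of the entrywise square of $X$ is $2\tau+O(\tau^2)$. Hence $R_1(X)$ differs from this quantity as well.

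## 7. Conclusion

We have determined the threshold for NMF of Kronecker powers based on γ-divergence with $0<\gamma\le1$. In the Frobenius case, it exceeds the threshold for SVD except for direct sums of rank-one blocks. These results concern globally optimal factorizations, and we do not claim that multiplicative updates find them. The threshold is still unknown for $\gamma<0$, and for general matrices when $\gamma>1$, where formula (4) fails. These cases, and the exact growth rate of the error below the threshold, remain as future problems.
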